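\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathcal{T}}
\newcommand{\val}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}

\title{Offline Valve Scheduling for Interconnected Refrigeration Systems:
Constant Temperature Error with One Spare Valve per Rack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expansion valves of a supermarket refrigerator are either open or closed, and its display cases exchange heat. Planning is tractable if the valves may open fractionally. This paper shows that, for linear heat networks whose valves have equal cooling power, the cost of returning to ON/OFF operation is bounded by an absolute constant. Suppose that a fractional schedule is known over the whole horizon and loads each compressor rack with at most $K$ valves, where $K$ is an integer. Then some ON/OFF schedule opens at most $K+1$ valves per rack, changes every temperature by at most $Cq$ at all times, and changes the total bill by at most $C$ times the highest price of one valve-period. Here $q$ is the largest temperature drop that one valve produces in one period in an isolated case. The constant $C$ is independent of the number of cases, their layout, the heat transfer coefficients, the heat capacities and the horizon. Neither sum-up rounding nor any deterministic rule without preview has such a guarantee. The proof uses a sequential form of the Koml\'os theorem and does not run in polynomial time. We therefore also give two polynomial-time algorithms. The first meets the same valve limit with temperature error $O(q\log^{3/2}(2\kappa))$ for racks of at most $\kappa$ valves. The second needs no spare valve and has error $O(q\log^{3/2}(2\Lambda))$, where $\Lambda$ is the residence time of heat measured in periods.
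\end{abstract}

\section{Introduction}

Refrigeration is a major consumer of electricity in supermarkets. A store has many display cases, each cooled through an ON/OFF expansion valve, and groups of valves share a compressor rack. A controller has two duties. It must keep every temperature in range. It must also keep the number of open valves on each rack low and steady, because this number determines power consumption and compressor switching. Local thermostats perform the first duty but tend to synchronize, which defeats the second \cite{Larsen2007,Wisniewski2014}.

Yang \cite{Yang2016} formulated the two duties as a bilevel combinatorial problem that includes the heat transfer between cases. The inner level selects at most $K$ valves, and the outer level minimizes $K$. The guarantees in that work are multiplicative bounds on the inner objective. They do not bound the temperatures, the number of valves or the energy bill against the best schedule for a long horizon. The simulations in \cite{Yang2016} suggest that heat transfer does not prevent good valve schedules. It is natural to ask whether this remains true for large, strongly coupled systems operated for a long time.

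This paper answers the question for offline planning, by comparing ON/OFF schedules with fractional ones. For a linear heat network with valves of equal cooling power, we prove that every fractional schedule can be rounded with a temperature error of at most an absolute constant times the effect of one valve in one period (Theorem \ref{thm:main}). An integer rack load changes by at most one, and the total energy changes by a bounded number of valve-periods. Thus a linear program determines the optimum of the multi-period problem up to one valve per rack, a constant temperature margin and a constant additive cost.

The difficulty is that a rounding error does not stay in the case where it was made. Errors from many cases and periods can meet at one place. Each valve can counteract the error that reaches it, but independent corrections disturb the rack loads. We resolve this conflict with a weak feedback that absorbs each error slowly. Conservation of heat makes the effect of this feedback small in Euclidean norm. The maximum principle reduces the temperature constraints to a family of checkpoints, each error reaching only a few of them. A vector balancing argument then controls both at once.

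Theorem \ref{thm:main} is an existence result. Theorem \ref{thm:alg} gives polynomial-time algorithms that lose a power of a logarithm, either of the rack size or of the residence time of heat. For racks of bounded size, the constant temperature error is therefore attained in polynomial time. Our constants are large and have not been optimized. The results describe how the error scales, and do not give useful numerical margins for a small unit.

\subsection{Related Work}

Hybrid and nonlinear model predictive control have been applied to supermarket systems in \cite{Larsen2005,Sarabia2009,Hovgaard2013}. Green scheduling \cite{Nghiem2011} gives conditions under which a cap on the number of active loads can be met by sufficiently fast switching. Counting constraints for large collections of dynamically decoupled systems are treated in \cite{Nilsson2017}.

The standard method for rounding a relaxed control is sum-up rounding \cite{Sager2012,Kirches2020}, which bounds the accumulated error of each input. For isolated cases without losses, this is the temperature error itself. The problem is then the chairman assignment problem \cite{Tijdeman1980}, for which error at most $q$ is possible with exact valve counts; see \cite{Doerr2006} for several valves per period and \cite{Liu2025} for a weighted version. For coupled cases, one passes from inputs to temperatures through Gr\"onwall's inequality or summation by parts. This introduces a factor that depends on the network, similar to the local divergence in load balancing \cite{Rabani1998}. Proposition \ref{prop:limits} shows that the loss is real. We know of no earlier bound that preserves valve counts up to a constant and is uniform over heat networks and horizons.

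Our tools come from discrepancy theory. Guo, Fang and Lu proved the Koml\'os conjecture \cite{GFL1} and gave a polynomial-time algorithm \cite{GFL2}. Their theorem controls one signed sum, whereas a schedule must be accurate at all times. For general vectors, Banaszczyk's bound for all partial sums grows with the length of the sequence \cite{Banaszczyk2012}, and a constant bound is false \cite{Kintali2026}. We use two ideas from this literature directly. The proof of Lemma \ref{lem:game} is the splitting argument of Karingula and Lovett \cite{KL2026}, applied to the density of \cite{SV2026,GFL1}. The device of balancing a damped system, and repaying the damping through small causal changes of the coefficients, is due to \cite{OpenAI2026}. That work bounds partial sums in Euclidean norm, and its proposition on signs with adaptive shifts is closely related to Lemma \ref{lem:game}. We also use rounding by dyadic scales \cite{LSV1986} and rounding in pairs \cite{Ageev2004}. Our contributions are the feedback and checkpoint estimates for heat networks, and the rounding schemes that combine them with nearly exact rack loads.

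\subsection{Outline}

Section \ref{sec:model} introduces the model and the limits of traditional rounding. Section \ref{sec:main} states the main theorem and its ingredients. Section \ref{sec:alg} presents the polynomial-time guarantees, and Section \ref{sec:case} applies the results to energy use and compressor operation. The proofs are in the appendices.

\section{Switched and Interconnected Dynamics}\label{sec:model}

\subsection{Display Cases and Valves}

Consider $m$ thermal masses with heat capacities $c_i>0$. The first $n$ have a valve, and the others represent food, walls or other passive masses. Their temperatures obey
\begin{equation}\label{eq:ode}
c_i\dot T_i(\tau)=-\sum_{j=1}^m L_{ij}T_j(\tau)+Q_i(\tau)-g\,u_i(\tau),
\end{equation}
where $u_i\equiv0$ for $i>n$. The heat loads $Q_i$ are arbitrary, and $g>0$ is the common cooling power of the valves. The matrix $L$ has nonpositive off-diagonal entries and nonnegative row and column sums. This covers conduction on any graph, balanced air circulation and losses to the surroundings. At constant suction pressure, the linear model of \cite{Yang2016} has this form.

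The inputs are constant on each of $N$ periods of length $h$. We define the \emph{valve step}
\[
q:=\frac{gh}{\min_{i\le n}c_i},
\]
and choose units so that $\min_{i\le n}c_i=1$. A \emph{site} is a pair $a=(t,i)$ of a period and a mass, and we put $c_a:=c_i$. Let $\val$ be the set of sites with $i\le n$. A \emph{fractional schedule} is a vector $v\in[0,1]^{\val}$, and an \emph{ON/OFF schedule} is a vector $u\in\{0,1\}^{\val}$. Vectors are extended by zero where needed. We write $\one_E$ for the indicator of a set $E$, and $\one_a$ for that of a site.

We work with a more general discrete model. A \emph{heat network} consists of the capacities $c$ and matrices $P_1,\dots,P_N$ that satisfy, entrywise,
\begin{equation}\label{eq:P}
P_t\ge0,\qquad P_t\one\le\one,\qquad c^\top P_t\le c^\top .
\end{equation}
The second condition is the maximum principle, and the third says that heat is not created. The \emph{temperature error} of $e\in\mathbb R^{\val}$ is
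\[
\err(e):=\max_t\|x_t\|_\infty,\qquad\text{where}\quad
x_t=P_tx_{t-1}+\diag(c)^{-1}e_t,\quad x_0=0.
\]
Note that $\err$ satisfies the triangle inequality.

\begin{proposition}\label{prop:ode}
The matrices $P_t=\exp(-h\diag(c)^{-1}L)$ satisfy \eqref{eq:P}. If $T^u$ and $T^v$ solve \eqref{eq:ode} for schedules $u$ and $v$, with the same loads and initial state, then
\[
|T^u_i(\tau)-T^v_i(\tau)|\le q\,\err(u-v)\qquad\text{for all } i\le m,\ \tau\in[0,Nh].
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:model}.
\end{proof}

It is convenient to use the heat $z_t=\diag(c)x_t$ as the state. Define a matrix $H$, indexed by sites, by $(Hz)_t=\diag(c)P_t\diag(c)^{-1}z_{t-1}$ with $z_0=0$. Then
\begin{equation}\label{eq:H}
H\ge0,\qquad \one^\top H\le\one^\top,\qquad Hc\le c,\qquad
H\text{ maps each period to the next}.
\end{equation}
With $\|z\|_c:=\max_a|z_a|/c_a$, we have $\err(e)=\|(I-H)^{-1}e\|_c$.

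\subsection{Compressor Racks and Energy Accounts}

We partition $\val$ into \emph{blocks}, each contained in one period. A block $B$ represents the valves of one rack in that period. Its \emph{load} is $\sigma_B(v):=\sum_{a\in B}v_a$, and $\sigma v$ denotes the vector of all loads. Cases on different racks may exchange heat.

An \emph{account matrix} is any matrix $W$ whose columns are indexed by $\val$ and have Euclidean norm at most one. Its rows record further quantities that we wish to preserve, such as the total energy or the bill. It may have any number of rows.

\subsection{Traditional Rounding Rules}\label{sec:trad}

The \emph{thermostat rule} processes the periods in order and tracks $z=(I-H)^{-1}(u-v)$. It rounds $v_a$ down if $(Hz)_a\ge0$ and up otherwise. The new error has the opposite sign to the arriving error, so induction and $Hc\le c$ give $\err(u-v)\le1$. In the same way, the rule rounds each entry to an adjacent multiple of $\rho$ with error at most $\rho$. However, it does not respect loads. For identical isolated cases and $v\equiv\frac12$, all valves open and close together.

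\emph{Sum-up rounding} opens valve $i$ in period $t$ if and only if $\sum_{s\le t}v_{s,i}-\sum_{s<t}u_{s,i}\ge\frac12$. It does not use the network, and it does not look ahead. Both omissions are costly.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(i)] On a row of identical cases with equal heat transfer between neighbors and sufficiently small ambient losses, the temperature error of sum-up rounding exceeds any given multiple of $q$ for suitable $n$, $N$ and $v$.
\item[(ii)] Let $n\ge3$ be odd, $P_t=I$ and $c=\one$. Consider a deterministic rule that chooses $u_t$ from $v_1,\dots,v_t$ and opens at most two valves per period. Some $v$ with load one in every period forces $\err(u-v)\ge\frac12\ln\frac{n+2}{3}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:model}. Part (ii) is the usual argument for online chairman assignment \cite{Coppersmith2011}.
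\end{proof}

\section{Control via Rounding with Feedback}\label{sec:main}

\subsection{A Network-Independent Guarantee}

We call $u$ a \emph{rounding} of $v$ if $u$ is an ON/OFF schedule and $u_a=v_a$ whenever $v_a\in\{0,1\}$. In particular, a rounding respects forced closures such as defrost periods.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every heat network, partition into blocks, account matrix $W$, fractional schedule $v$ and $\delta\in(0,\frac12]$, there is a rounding $u$ of $v$ such that
\begin{equation}\label{eq:load}
\lfloor\sigma_B(v)-\delta\rfloor\le\sigma_B(u)\le\lceil\sigma_B(v)+\delta\rceil
\qquad\text{for every block }B,
\end{equation}
and
\[
\err(u-v)\le C\log^2(2/\delta),\qquad \|W(u-v)\|_\infty\le C\log^2(2/\delta).
\]
The rounding may depend on the data of the whole horizon.
\end{theorem}

For $\delta=\frac12$, both errors are bounded by an absolute constant and an integer load changes by at most one. The temperature bound is then optimal up to this constant, since rounding a single entry $v_a=\frac12$ with $c_a=1$ costs $\frac12$. A load at distance at least $\delta$ from the integers is rounded to one of its two neighboring integers.

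\subsection{Balancing, Feedback and Checkpoints}

The proof has three ingredients. The first is a form of the Koml\'os theorem in which the vectors are known in advance but the lengths of the steps are not.

\begin{lemma}\label{lem:game}
Let $s_1,\dots,s_\ell$ be vectors of Euclidean norm at most one, and let $\varepsilon\in(0,1]$. For $k=1,\dots,\ell$ in turn, a planner announces $\eta_k\in\{-1,1\}$, and then an opponent chooses $\xi_k$ with $\varepsilon\le\eta_k\xi_k\le1$. The planner has a strategy that guarantees $\|\sum_k\xi_ks_k\|_\infty\le9\pi/\varepsilon$.
\end{lemma}

The second ingredient is a feedback that cancels a fraction $\gamma\in(0,1)$ of the error arriving at each site of a set $E\subseteq\val$. Let $\Pi_E:=\diag(\one_E)$ and
\begin{equation}\label{eq:feedback}
M:=(I-\gamma\Pi_E)H,\qquad G:=(I-M)^{-1},\qquad F:=-\gamma\Pi_EHG.
\end{equation}
The matrix $M$ also satisfies \eqref{eq:H}. The correction $F\zeta$ is supported on $E$, and its entries in any period depend only on the entries of $\zeta$ in earlier periods.

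\begin{lemma}\label{lem:feedback}
We have $(I-H)G=I+F$. Moreover, for each $a\in E$,
\[
\|F\one_a\|_1\le1,\qquad \|F\one_a\|_2\le\sqrt\gamma,\qquad
\|\sigma F\one_a\|_2\le\sqrt\gamma,\qquad \sum_{b\in E}G_{ba}\le\frac1\gamma .
\]
\end{lemma}

The third ingredient replaces the temperature constraints by a matrix with short columns.

\begin{lemma}\label{lem:check}
Let $M$ be any matrix satisfying \eqref{eq:H}, let $G=(I-M)^{-1}$, and let $E\subseteq\val$. Suppose that $\Lambda\ge1$ and $\sum_{b\in E}G_{ba}\le\Lambda$ for all $a\in E$. Put $J:=\lfloor\log_2\Lambda\rfloor+1$. One can compute in polynomial time a matrix $S$, with columns indexed by $E$ and of Euclidean norm at most $\sqrt{2J}$, such that
\[
\|G\zeta\|_c\le J\,\|S\zeta\|_\infty\qquad\text{for all }\zeta\in\mathbb R^E.
\]
\end{lemma}

Lemma \ref{lem:game} is proved in Appendix \ref{app:game}, and Lemmas \ref{lem:feedback} and \ref{lem:check} in Appendix \ref{app:heat}.

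\subsection{The Doubling Step}

Feedback needs entries that can move in both directions. The \emph{room} of a site $a$ is $\min\{v_a,1-v_a\}$, and a site with positive room is \emph{fractional}. A \emph{unit} is either a single site or a pair of sites in the same block. Its room is the least room of its sites. Put
\[
C_0:=1220,\qquad R:=8C_0 .
\]
A \emph{reserve} of a block is a set of $R$ of its sites that belong to no unit. Its purpose is to compensate the load changes of the single sites.

\begin{lemma}\label{lem:double}
Let $\rho\in(0,\frac12]$ and $\theta\in(0,\frac18]$. Fix a fractional schedule $v$, a family of disjoint units, and at most one reserve per block. Suppose that all sites in the units and reserves have room at least $\rho$. Then there is a fractional schedule $v'$, equal to $v$ at all other sites, such that:
\begin{enumerate}
\item[(i)] each unit has room zero or at least $2\rho$;
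\item[(ii)] $\err(v'-v)=O(\rho\log^{3/2}(1/\theta))$ and $\|W(v'-v)\|_\infty\le4\rho C_0$;
\item[(iii)] $|\sigma_B(v'-v)|\le4\rho\theta$ if $B$ has a reserve or has no single-site unit, and $|\sigma_B(v'-v)|\le4\rho(C_0+1)$ for every $B$.
\end{enumerate}
\end{lemma}

All implied constants in this paper are absolute. Repeating Lemma \ref{lem:double} at the scales $\rho,2\rho,4\rho,\dots$ produces errors that form a geometric series. To prove Theorem \ref{thm:main}, we first remove the very small rooms. We then use reserves to leave $O(\log(2/\delta))$ fractional sites per block, use pairs to leave at most one, and round that site last. The details are in Appendix \ref{app:main}.

\section{Approximation Algorithms}\label{sec:alg}

\subsection{Two Polynomial-Time Guarantees}

We do not know an efficient implementation of Lemma \ref{lem:game}. It can be avoided at a logarithmic cost. Let $\kappa$ be the largest block size, and define the \emph{residence time}
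\[
\Lambda:=\max_{a\in\val}\ \sum_{b\in\val}\big((I-H)^{-1}\big)_{ba}\in[1,N].
\]
This is the largest mean number of periods that a unit of heat, injected at a valve, spends in masses with a valve. Running times count arithmetic operations and comparisons on real numbers, as in \cite{GFL2}. The matrices $P_t$ are part of the input.

\begin{theorem}\label{thm:alg}
Fix a heat network, a partition into blocks and a fractional schedule $v$.
\begin{enumerate}
\item[(i)] For $\delta\in(0,\frac12]$, a deterministic algorithm finds a rounding $u$ that satisfies \eqref{eq:load} and $\err(u-v)=O(\log^{3/2}(2\kappa/\delta))$. Its running time is polynomial in the size of the data and in $\log(1/\delta)$.
\item[(ii)] For any account matrix $W$, a deterministic polynomial-time algorithm finds a rounding $u$ with $\lfloor\sigma_B(v)\rfloor\le\sigma_B(u)\le\lceil\sigma_B(v)\rceil$ for all $B$, $\err(u-v)=O(\log^{3/2}(2\Lambda))$ and $\|W(u-v)\|_\infty=O(1)$.
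\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\subsection{Scalability}

The first algorithm fixes all but at most one valve of each block in advance and leaves that valve to the thermostat rule. Its error does not depend on the number of racks, the horizon or the heat transfer coefficients. It gives no guarantee for $W$. The second algorithm preserves integer loads exactly. Its error does not depend on the rack size, and it is uniform in $n$ and $N$ whenever the residence time is bounded.

\section{Case Studies}\label{sec:case}

The following are analytical consequences of Theorem \ref{thm:main} for the model \eqref{eq:ode}.

\subsection{Energy Efficiency}

Let $\pi_t$ be the price of keeping one valve open during period $t$, with $|\pi_t|\le\pi_{\max}$ and $\pi_{\max}>0$. Fix integer caps $K_B$, and impose lower and upper temperature bounds at finitely many times. Assume that the heat loads and prices are known. Minimizing the bill $\sum_{t,i}\pi_tv_{t,i}$ over fractional schedules under these constraints is a linear program. Its value $\mathrm{LP}$ is a lower bound on the bill of every feasible ON/OFF schedule.

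\begin{corollary}\label{cor:energy}
If the linear program is feasible, then some ON/OFF schedule has loads at most $K_B+1$, violates the temperature bounds by $O(q)$, and has a bill of at most $\mathrm{LP}+O(\pi_{\max})$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to an optimal $v$, with $\delta=\frac12$ and the single account row $(\pi_t/\pi_{\max})_{t,i}$. Then use Proposition \ref{prop:ode}.
\end{proof}

The multi-period form of the outer problem in \cite{Yang2016} asks for the least common cap $K^{opt}$ that admits a feasible ON/OFF schedule. The least integer cap $K^{LP}$ for which the linear program is feasible satisfies $K^{LP}\le K^{opt}$. By Corollary \ref{cor:energy}, the cap $K^{LP}+1$ suffices once the temperature bounds are widened by $O(q)$.

\subsection{Compressor Switching}

Suppose that the compressors running in a block can serve every load in $[K^-,K^+]$, where $K^-<K^+$ are integers. If the fractional load lies in $[K^-+\delta,K^+-\delta]$, then \eqref{eq:load} keeps the ON/OFF load in $[K^-,K^+]$. A compressor plan with this margin therefore needs no additional switching after rounding. The margin can be a small fraction of one valve, because the temperature error grows only as $\log^2(2/\delta)$.

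\subsection{Demand Response}

A planned consumption profile can be followed on all time scales at once. For each dyadic interval of $2^j$ periods, let $W$ have a row equal to $1/(2j+2)$ on the valve sites of that interval and zero elsewhere. The columns have norm below one. A window of $w$ consecutive periods is a disjoint union of at most two dyadic intervals of each length $2^j\le w$. Hence the rounding from Theorem \ref{thm:main} with $\delta=\frac12$ changes the consumption in every such window by $O(\log^2(2w))$ valve-periods, whatever the size of the fleet.

\section{Conclusions}

For linear heat networks with equal valves and a known fractional plan, one spare valve per rack makes the cost of ON/OFF operation independent of the network and of the horizon. Two questions remain open. The first is whether the constant temperature bound holds with exact integer loads, as it does for isolated cases without losses. The second is whether the guarantee of Theorem \ref{thm:main} can be attained in polynomial time.

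\appendix

\section{Proofs of Propositions \ref{prop:ode} and \ref{prop:limits}}\label{app:model}

\begin{proof}[Proof of Proposition \ref{prop:ode}]
Let $P(\tau)=\exp(-\tau\diag(c)^{-1}L)$. It is nonnegative because its generator has nonnegative off-diagonal entries. Moreover,
\[
\tfrac{d}{d\tau}P(\tau)\one=-P(\tau)\diag(c)^{-1}L\one\le0,\qquad
\tfrac{d}{d\tau}c^\top P(\tau)=-\one^\top LP(\tau)\le0 .
\]
Thus $P(\tau)$ satisfies \eqref{eq:P} for all $\tau\ge0$. Put $e=u-v$ and
\[
X(\tau):=\sum_{t:\,(t-1)h\le\tau}P(\tau-(t-1)h)\diag(c)^{-1}e_t .
\]
Then $X((t-1)h)=x_t$, and $\|X\|_\infty$ does not increase between these times. Hence $\|X(\tau)\|_\infty\le\err(e)$ for all $\tau$. Variation of constants gives $T^u(\tau)-T^v(\tau)=-q\int_0^1X(\tau-sh)\,ds$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
(i) Take $w_0=0$ and any $w_1,\dots,w_N\in\{-\frac14,\frac14\}^n$. Put $u_{t,i}=1$ if $w_{t,i}<w_{t-1,i}$ and $u_{t,i}=0$ otherwise. Then $v_t:=u_t+w_t-w_{t-1}$ is a fractional schedule. Since $w_{t-1}+v_t=u_t+w_t$, induction shows that sum-up rounding returns $u$.

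Let $\phi_k$ be the row of $\int_0^1P((k+s)h)\,ds$ that belongs to the middle case. The final temperature error of this case, divided by $q$, is
\[
\sum_{t=1}^N\phi_{N-t}(w_t-w_{t-1})=\phi_0w_N+\sum_{k=1}^{N-1}(\phi_k-\phi_{k-1})w_{N-k}.
\]
A suitable $w$ makes this at least $\frac14\sum_{k=1}^{N-1}\|\phi_k-\phi_{k-1}\|_1$. On the infinite row without losses, the $\phi_k$ are probability vectors that tend to zero entrywise. They do not converge in $\ell_1$, so the series diverges. Each partial sum is approached by long finite rows with small losses.

(ii) In period $t=1,\dots,(n-1)/2$, let $v_t$ be uniform on a set $A_t$ of $n-2(t-1)$ cases. Start with all cases. Obtain $A_{t+1}$ by deleting two cases from $A_t$, including those whose valves were opened. The last remaining case has never been cooled, and its error is $\frac13+\frac15+\dots+\frac1n\ge\frac12\ln\frac{n+2}3$.
\end{proof}

\section{Proof of Lemma \ref{lem:game}}\label{app:game}

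\begin{proof}
We follow the splitting argument of \cite{KL2026}. Let the vectors lie in $\mathbb R^\nu$, and put $D=9\pi/\varepsilon$. Define $\psi(x)=\prod_iD^{-1/2}\cos(\pi x_i/2D)$ on $[-D,D]^\nu$, and $\psi=0$ elsewhere. Then $\|\psi\|_2=1$ and $\|w\cdot\nabla\psi\|_2=\pi\|w\|_2/(2D)$ for every $w\in\mathbb R^\nu$. The probability density $f_\ell:=\psi^2$ has mean zero, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shift}
\tfrac12\|f_\ell(\cdot+w)-f_\ell\|_1\le\|\psi(\cdot+w)-\psi\|_2\le\frac{\pi\|w\|_2}{2D}.
\end{equation}

For $k=\ell,\dots,1$, define a density $f_{k-1}$ with one more binary coordinate $\beta_k$. Writing $\beta=(\beta_{k+1},\dots,\beta_\ell)$, let
\begin{align*}
f_{k-1}(x,0,\beta)&=\tfrac12\max\{f_k(x+3s_k,\beta),\,f_k(x-3s_k,\beta)\},\\
f_{k-1}(x,1,\beta)&=\tfrac12\min\{f_k(x+3s_k,\beta),\,f_k(x-3s_k,\beta)\}.
\end{align*}
Summing over $\beta_k$ gives the average of two opposite translates of $f_k$. The total mass, the mean of $x$ and the law of $\beta$ are therefore preserved. For real numbers,
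\[
|\max(a,b)-\max(a',b')|+|\min(a,b)-\min(a',b')|\le|a-a'|+|b-b'|.
\]
Hence the $L^1$ distance between a density and any translate of it in $x$ does not increase when we pass from $f_k$ to $f_{k-1}$. By \eqref{eq:shift} with $w=6s_k$, the probability of $\beta_k=1$ is
\[
p_k=\tfrac12(1-\Delta_k),\qquad
\Delta_k:=\tfrac12\|f_k(\cdot+6s_k,\cdot)-f_k\|_1\le\varepsilon/3 .
\]

After step $k$, the planner maintains a probability measure $\mu_k$ on $\{f_k>0\}$ under which $x$ has mean $\sum_{j\le k}\xi_js_j$ and $\beta_j=1$ has probability $p_j$ for each $j>k$. Initially, $\mu_0$ has density $f_0$.

Given $\mu_{k-1}$, we move each point $(x,\beta_k,\beta)$ to a point $(x+3\omega s_k,\beta)$ of $\{f_k>0\}$, with $\omega=\pm1$. If $\beta_k=0$, at least one sign is admissible, and we take $\omega=1$ whenever it is. Put $\alpha:=3\,\mathbb E[\omega\,\one_{\{\beta_k=0\}}]$, so that $|\alpha|\le3(1-p_k)$. If $\beta_k=1$, both signs are admissible, and we choose between them with an independent biased coin. As the bias varies, $3\,\mathbb E\omega$ takes every value in $[\alpha-3p_k,\alpha+3p_k]$.

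If $\alpha\ge0$, this interval contains $[\varepsilon,1]$, because $\alpha-3p_k\le3\Delta_k\le\varepsilon$ and $3p_k\ge1$. The planner then announces $\eta_k=1$. If $\alpha<0$, the interval contains $[-1,-\varepsilon]$, and the planner announces $\eta_k=-1$. Once $\xi_k$ is known, we select the bias so that $3\,\mathbb E\omega=\xi_k$. The resulting measure $\mu_k$ has the required properties. Finally, $\mu_\ell$ is supported in $[-D,D]^\nu$, so its mean $\sum_k\xi_ks_k$ lies in this cube.
\end{proof}

\section{Proofs of Lemmas \ref{lem:feedback} and \ref{lem:check}}\label{app:heat}

\begin{proof}[Proof of Lemma \ref{lem:feedback}]
The identity follows from $I-H=(I-M)-\gamma\Pi_EH$. Let $z=G\one_a$. Then $z\ge0$ and $F\one_a=-\gamma\Pi_EHz\le0$. Hence
\[
0\le\one^\top(I-H)z=1-\|F\one_a\|_1 .
\]
The column sums of $M$ and $H$ are at most one, so $z$ and $Hz$ have total mass at most one in each period. Every block lies in one period. Therefore all entries of $F\one_a$ and of $\sigma F\one_a$ have magnitude at most $\gamma$. Both vectors have $\ell_1$ norm at most one, which gives the two Euclidean bounds. Finally, $\Pi_Ez=\one_a+(1-\gamma)\Pi_EHz$ has total mass at most $1+(1-\gamma)/\gamma=1/\gamma$.
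\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:check}]
For a set $Z$ of sites, let $G^Z\zeta$ be the solution $z$ of
\[
z_a=0\quad(a\in Z),\qquad z_a=(Mz)_a+\zeta_a\quad(a\notin Z).
\]
Thus $G^Z=\sum_{k\ge0}((I-\Pi_Z)M)^k(I-\Pi_Z)$ and $G^\emptyset=G$. At most one term contributes to each entry, so all entries lie in $[0,1]$.

We construct checkpoint sets $E=Z_0\supseteq Z_1\supseteq\cdots$. Given $Z_j$, define $Z_{j+1}$ and a vector $w$ by processing the periods backward. At site $a$, compute
\[
w'_a:=\one_{Z_j}(a)+(M^\top w)_a .
\]
If $w'_a>2$, put $a$ in $Z_{j+1}$ and set $w_a=0$. Otherwise set $w_a=w'_a$. Then $0\le w\le2$, so $M^\top w\le2$ and $Z_{j+1}\subseteq Z_j$. The recursion reads $w=(I-\Pi_{Z_{j+1}})(\one_{Z_j}+M^\top w)$. It follows that
\begin{equation}\label{eq:col}
\sum_{b\in Z_j}G^{Z_{j+1}}_{ba}=w_a\le2\qquad\text{for every }a .
\end{equation}
The construction also gives $(I-M^\top)w\le\one_{Z_j}-2\cdot\one_{Z_{j+1}}$. Multiplying by $G^\top\ge0$ and using $w\ge0$, we obtain $G^\top\one_{Z_{j+1}}\le\frac12G^\top\one_{Z_j}$. For $a\in Z_j$ this implies $1\le(G^\top\one_{Z_j})_a\le2^{-j}\Lambda$. Hence $Z_J=\emptyset$.

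Let $S$ have the row $(G^{Z_{j+1}}_{ba})_{a\in E}$ for each $0\le j<J$ and $b\in Z_j$. Its entries lie in $[0,1]$, and its column sums are at most $2J$ by \eqref{eq:col}. Its columns therefore have Euclidean norm at most $\sqrt{2J}$.

For $\zeta\in\mathbb R^E$ we have $G^{Z_0}\zeta=0$. Hence
\[
G\zeta=\sum_{j=0}^{J-1}y^j,\qquad y^j:=G^{Z_{j+1}}\zeta-G^{Z_j}\zeta .
\]
If $b\in Z_j$, then $y^j_b$ is an entry of $S\zeta$, and $c_b\ge1$. If $b\notin Z_j$, then $y^j_b=(My^j)_b$. Induction over the periods, using $Mc\le c$, gives $|y^j|\le\|S\zeta\|_\infty\,c$. Summing over $j$ completes the proof.
\end{proof}

\section{Proofs of Lemma \ref{lem:double} and Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:double}]
Let $E$ be the union of the units and reserves, and put $\gamma=(\theta/C_0)^2$. Define $G$ and $F$ by \eqref{eq:feedback}. By Lemma \ref{lem:feedback}, Lemma \ref{lem:check} applies with $1/\gamma$ in place of $\Lambda$. It supplies $S$, with $J=O(\log(1/\theta))$.

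Number the units in order of their periods, and give unit $k$ the direction
\[
d_k:=\begin{cases}
\one_a-\one_{a'}&\text{for a pair }\{a,a'\},\\
\one_a-\one_Y/R&\text{for a single site $a$ whose block has the reserve }Y,\\
\one_a&\text{for any other single site }a.
\end{cases}
\]
Let $\chi_k$ be the coordinate vector of its block if unit $k$ is a single site, and let $\chi_k=0$ if it is a pair. Form the stacked vectors
\[
s_k:=\Big(\frac{Fd_k}{\sqrt\gamma},\ \frac{\sigma Fd_k}{\sqrt\gamma},\
\frac{Sd_k}{\sqrt{2J}},\ W(I+F)d_k,\ \chi_k\Big).
\]
Since $\|d_k\|_1\le2$ and $\|(I+F)d_k\|_1\le4$, we have $\|s_k\|_2^2\le4+4+4+16+1=29$. We use the strategy of Lemma \ref{lem:game} for the vectors $s_k/\sqrt{29}$, with $\varepsilon=\frac18$. Note that $72\pi\sqrt{29}<C_0$. For every legal play, $\zeta:=\sum_k\xi_kd_k$ therefore satisfies
\begin{equation}\label{eq:play}
\begin{gathered}
\|F\zeta\|_\infty\le\theta,\qquad \|\sigma F\zeta\|_\infty\le\theta,\qquad
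\|S\zeta\|_\infty\le C_0\sqrt{2J},\\
\|W(I+F)\zeta\|_\infty\le C_0,\qquad \Big\|\sum_k\xi_k\chi_k\Big\|_\infty\le C_0 .
\end{gathered}
\end{equation}
We now act as the opponent, and at the end we set $v':=v+4\rho(I+F)\zeta$.

Suppose that unit $k$ lies in period $t$ and that all earlier moves were legal. The entries of $F\zeta$ in period $t$ are already determined, because they depend only on earlier periods. They have magnitude at most $\theta$ by \eqref{eq:play}, since a legal partial play can always be completed. The corrected values $v+4\rho F\zeta$ thus give unit $k$ room at least $\rho-4\rho\theta\ge\rho/2$.

From these values, the unit can move along $d_k$ through an interval before one of its entries leaves $[0,1]$. Its room is the distance to the nearer end of this interval. Let $\lambda^*\ge\rho/2$ be the distance to the end in the announced direction $\eta_k$. Choose
\[
\lambda:=\begin{cases}\lambda^*&\text{if }\lambda^*\le4\rho,\\ 2\rho&\text{otherwise,}\end{cases}
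\qquad\qquad \xi_k:=\frac{\eta_k\lambda}{4\rho}.
\]
This move is legal. In the first case the room becomes zero. In the second case both ends are at distance at least $2\rho$. No other direction involves the sites of unit $k$, so these are their values in $v'$. This proves (i).

By \eqref{eq:play}, a reserve entry changes by at most $4\rho(\theta+C_0/R)\le\rho$. Hence $v'$ is a fractional schedule. Lemmas \ref{lem:feedback} and \ref{lem:check} give
\[
\err(v'-v)=4\rho\|G\zeta\|_c\le4\rho\,C_0J\sqrt{2J}.
\]
Together with \eqref{eq:play}, this proves (ii). If $B$ has a reserve or has no single-site unit, all its directions sum to zero, so $\sigma_B(\zeta)=0$. Otherwise $\sigma_B(\zeta)$ is an entry of $\sum_k\xi_k\chi_k$. Now (iii) follows from \eqref{eq:play}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A \emph{scale} is a number $2^{-j}$ with $j\ge1$. The scales sum to one. Let $\rho_0=2^{-j_0}$ be the largest scale that is at most $\delta/(8(C_0+1))$, and put
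\[
r:=\lceil\log_2(Rj_0)\rceil,\qquad \theta:=\frac{\delta}{8(r+1)}.
\]
To \emph{sweep} a family of units with positive room, start at a scale no larger than their least room. Apply Lemma \ref{lem:double}, without reserves, at successive increasing scales. Discard each unit when its room becomes zero. Part (i) of the lemma supplies the hypothesis for the next scale. No unit remains after the scale $\frac12$, since a room is at most $\frac12$.

\emph{Phase 1: small rooms.} Sweep all fractional sites as single units, using only the scales below $\rho_0$. Afterward every fractional site has room at least $\rho_0$. Each load changes by at most $4\rho_0(C_0+1)\le\delta/2$.

\emph{Phase 2: reserves.} Call all fractional sites \emph{active}. For each of the $j_0$ scales $\rho=\rho_0,2\rho_0,\dots,\frac12$, proceed as follows. In a block with at most $R$ active sites, deactivate them all. In every other block, take $R$ active sites as the reserve and the remaining active sites as single units. Apply Lemma \ref{lem:double}, and then deactivate the reserves and all sites with room zero.

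At each scale $\rho$, the active sites have room at least $\rho$, as the lemma requires. None is active at the end. Each scale deactivates at most $R$ fractional sites per block. Hence each block now has at most $Rj_0\le2^r$ fractional sites. Each load changes by at most $4\theta$ in this phase.

\emph{Phase 3: pairs.} Pair the fractional sites within each block, leaving out at most one, and sweep the pairs through the scale $\frac12$. At least one site of every pair becomes integral. A block with $k$ fractional sites is thus left with at most $\lceil k/2\rceil$, and its load changes by at most $4\theta$. After $r$ such sweeps, each block has at most one fractional site. Call the resulting schedule $\bar v$. For every block,
\[
|\sigma_B(\bar v-v)|\le\delta/2+4\theta(r+1)=\delta .
\]

\emph{Phase 4: the last sites.} Sweep the remaining fractional sites as single units through the scale $\frac12$. The result $u$ is an ON/OFF schedule. No phase changes an integral entry, so $u$ is a rounding of both $v$ and $\bar v$. Since $\bar v$ has at most one fractional site in $B$, the load $\sigma_B(u)$ is the floor or the ceiling of $\sigma_B(\bar v)$. This proves \eqref{eq:load}.

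Each scale is used at most $r+3$ times. By Lemma \ref{lem:double}(ii),
\[
\err(u-v)=O\big((r+3)\log^{3/2}(1/\theta)\big),\qquad
\|W(u-v)\|_\infty\le4C_0(r+3).
\]
We have $r=O(\log\log(8/\delta))$ and $\log(1/\theta)=O(\log(2/\delta))$. Both bounds are therefore $O(\log^2(2/\delta))$.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

We use \cite[Theorem 1.1]{GFL2}: given vectors of Euclidean norm at most one, a deterministic polynomial-time algorithm finds signs for which the signed sum has maximum norm at most $8272$. The following consequence is the standard bit-by-bit reduction of \cite{LSV1986}.

\begin{lemma}\label{lem:offline}
Let $A$ have $\ell$ columns of Euclidean norm at most one, let $x\in[0,1]^\ell$, and partition the coordinates into groups. In polynomial time one can find a rounding $y\in\{0,1\}^\ell$ of $x$ such that each group sum is replaced by its floor or ceiling, and $\|A(y-x)\|_\infty\le C_1:=16545$.
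\end{lemma}
\begin{proof}
Add to each group a dummy coordinate in $[0,1)$, with a zero column, so that its sum becomes an integer. Let $j_1=\lceil\log_2\ell\rceil$. Move every coordinate to an adjacent multiple of $2^{-j_1}$, keeping the group sums and leaving such multiples fixed. This changes $Ax$ by at most one in maximum norm.

For $j=j_1,\dots,1$, each group contains an even number of odd multiples of $2^{-j}$. Pair them. Move the two members of each pair by $2^{-j}$ in opposite directions, with signs obtained by balancing the differences of their columns. All coordinates become multiples of $2^{1-j}$ and remain in $[0,1]$. The error of this step is at most $2\cdot8272\cdot2^{-j}$. Finally, delete the dummies. Integral coordinates never move, so a group whose original sum was an integer keeps that sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}(ii)]
Apply Lemma \ref{lem:check} with $M=H$ and $E=\val$. Then apply Lemma \ref{lem:offline} to $v$, with the blocks as groups and with $A$ obtained by stacking $S/(2\sqrt J)$ and $W/\sqrt2$. This gives $\err(u-v)\le2C_1J^{3/2}$ and $\|W(u-v)\|_\infty\le\sqrt2\,C_1$.
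\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}(i)]
Let $K_B^-$ and $K_B^+$ be the two bounds in \eqref{eq:load}. Put
\[
\rho:=1/\lceil4\kappa/\delta\rceil,\qquad p:=\rho/\kappa,\qquad \gamma:=(p/(14C_1))^2 .
\]

\emph{Step 1: a grid.} Use the thermostat rule of Section \ref{sec:trad} to round $v$ to a schedule $\bar v$ of multiples of $\rho$. Then $\err(\bar v-v)\le\rho$, and each load changes by at most $\kappa\rho\le\delta/4$. Hence
\[
K_B^-+\tfrac34\delta\le\sigma_B(\bar v)\le K_B^+-\tfrac34\delta .
\]
Let $E$ be the set of fractional sites of $\bar v$. Each has room at least $\rho$. Define $G$ and $F$ by \eqref{eq:feedback}, and take $S$ and $J$ from Lemma \ref{lem:check} with $1/\gamma$ in place of $\Lambda$. Let $A$ be obtained by stacking $S/\sqrt{2J}$ and $F/\sqrt\gamma$. Its columns, indexed by $E$, have norm at most $\sqrt2$.

\emph{Step 2: alternatives for each block.} For $a\in B\cap E$, define $w^a\in[0,1]^B$ from $\bar v|_B$ as follows. Set entry $a$ to $\frac12$. Then move the other fractional entries in a common direction until the entries other than $a$ sum to $\lfloor\sigma_B(\bar v)\rfloor$. This is possible because $0\le\lfloor\sum_{b\in B\cap E}\bar v_b\rfloor\le|B\cap E|-1$, and it requires a total movement below one. Thus $\|w^a-\bar v|_B\|_1\le\frac32$.

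Put $p_B:=p\,|B\cap E|$, so that $p_B\le\rho\le\delta/4\le\frac18$, and define
\[
w^B:=\frac{\bar v|_B-p\sum_{a\in B\cap E}w^a}{1-p_B}.
\]
Since the rooms are at least $p_B$, we have $w^B\in[0,1]^B$. It agrees with $\bar v$ outside $E$. Its load differs from $\sigma_B(\bar v)$ by at most $p_B/(2(1-p_B))\le\delta/4$, and so lies in $[K_B^-,K_B^+]$. Also $\|w^B-\bar v|_B\|_1\le\frac12$, and hence $\|w^a-w^B\|_1\le2$.

\emph{Step 3: choosing the free valves.} Apply Lemma \ref{lem:offline} to $p\one_E$, with groups $B\cap E$. For $a\in B\cap E$, use the column $(A(w^a-w^B),\,A\one_a)/\sqrt{10}$. The result is $\one_Z$, where $Z\subseteq E$ has at most one site in each block. Let $w$ equal $w^a$ on a block that contains $a\in Z$, and $w^B$ on every other block $B$. Then
\[
w-\bar v=\sum_B\sum_{a\in B\cap E}(\one_Z(a)-p)(w^a-w^B).
\]
Apply Lemma \ref{lem:offline} again, with the columns of $A/\sqrt2$, to round the entries of $w$ on $E\setminus Z$, grouped by block. The resulting schedule $\bar w$ equals $\frac12$ on $Z$ and is binary elsewhere. With $e:=\bar w-\bar v$, we have
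\[
\|Ae\|_\infty\le(\sqrt{10}+\sqrt2)C_1\le5C_1,\qquad
\|A(\one_Z-p\one_E)\|_\infty\le4C_1 .
\]

\emph{Step 4: the thermostat.} Put $u=\bar w$ outside $Z$. Process the periods in order, tracking $z=(I-H)^{-1}(u-\bar v)$. At $a\in Z$, set $u_a=0$ if $(Hz)_a\ge0$ and $u_a=1$ otherwise. Then $u$ is a rounding of $v$. A block that meets $Z$ has load $\lfloor\sigma_B(\bar v)\rfloor$ or $\lfloor\sigma_B(\bar v)\rfloor+1$. Any other block has the floor or ceiling of the load of $w^B$. In both cases \eqref{eq:load} holds.

It remains to bound $z$. Put $\zeta^\pm:=\pm e-\frac12(\one_Z-p\one_E)$, so that $\|A\zeta^\pm\|_\infty\le7C_1$. Therefore
\[
|F\zeta^\pm|\le\tfrac p2\one_E,\qquad \|G\zeta^\pm\|_c\le D:=7C_1J\sqrt{2J}.
\]
Let $\varphi^\pm:=G\zeta^\pm+(D+1)c$. Then $c\le\varphi^\pm\le(2D+1)c$. By Lemma \ref{lem:feedback} and $Hc\le c$,
\begin{equation}\label{eq:super}
(I-H)\varphi^\pm\ge\zeta^\pm+F\zeta^\pm\ge\pm e-\tfrac12\one_Z .
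\end{equation}
We show that $z\le\varphi^+$ by induction over the periods. If $a\notin Z$, or if $a\in Z$ and $u_a=0$, then \eqref{eq:super} gives
\[
z_a=(Hz)_a+e_a-\tfrac12\one_Z(a)\le(H\varphi^+)_a+e_a-\tfrac12\one_Z(a)\le\varphi^+_a .
\]
If $a\in Z$ and $u_a=1$, then $(Hz)_a<0$, so $z_a\le1\le c_a\le\varphi^+_a$. Exchanging the roles of $0$ and $1$ gives $-z\le\varphi^-$. Hence
\[
\err(u-v)\le2D+1+\rho=O(\log^{3/2}(2\kappa/\delta)),
\]
since $J=O(\log(2\kappa/\delta))$. Each of the four steps runs within the stated time.
\end{proof}

\end{document}
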